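\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{When Is Posterior Matching Self-Secure? The Exact Leakage over Memoryless Wiretap Channels with Feedback and Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schalkwijk--Kailath schemes for Gaussian channels keep their messages from a wiretapper without being designed to do so. We determine when posterior matching with public random shifts has this property, for memoryless channels with general alphabets and any number of transmitters with degraded message sets. Let $X$ be the inputs, $Y$ the receiver's output and $Z$ the wiretapper's. We assume $I(X;Y,Z)<\infty$, an aperiodicity condition used for decoding, and a separation condition on the outputs. The last holds for generic finite channels and for Gaussian channels, and can always be enforced by letting the shift depend on the output. At its limiting rate, the scheme then has equivocation rate exactly $\min\{I(X;Y),\Hb\}$, where $\Hb$ is the wiretapper's conditional entropy rate of the receiver's outputs. For a physically degraded wiretapper, $\Hb=H(Y|Z)$. Hence, on every discrete memoryless channel at capacity, a single scheme has the least possible leakage rate against all degraded wiretappers at once. If the wiretapper is degraded and $I(X;Y)<H(Y|Z)$, a short warm-up gives semantic security without private randomness. For finite alphabets the total leakage is bounded whenever $I(X;Y)<\Hb$. For independent binary symmetric channels with crossover probabilities $0<p\le q<1/2$, the formula yields secrecy rates above the Ahlswede--Cai bound whenever that bound is below capacity. The shifts cannot simply be dropped: Horstein's scheme can leak at a positive rate where its shifted version leaks a bounded amount.
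\end{abstract}

\section{Introduction}

Noiseless feedback leaves the capacity of a memoryless channel unchanged, but it can raise the secrecy capacity of a wiretap channel \cite{wyner,ck}. Two mechanisms are known.
\begin{itemize}
\item Ahlswede and Cai \cite{ac} extract a key from the fed-back outputs and encrypt the next block with it. For a finite physically degraded channel this achieves the secrecy capacity $\max_{P_X}\min\{I(X;Y),H(Y|Z)\}$. Extensions and refinements are proposed in \cite{bps,dai17}.
\item G\"und\"uz, Brown and Poor \cite{gbp} observed that the Schalkwijk--Kailath (SK) scheme \cite{sk} is weakly secure as it stands. This was extended to colored noise \cite{llps}, to the two-user Gaussian multiple-access channel (MAC) \cite{isita}, and to that channel with degraded message sets (DMS) \cite{dai}. Following \cite{dai}, such a scheme is called self-secure capacity-achieving (SSCA).
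\end{itemize}

The second mechanism has been tied to Gaussian linear coding. In the schemes of \cite{gbp,dai}, the message cancels after one or two channel uses, and all later inputs are functions of the noise alone.

The counterpart of the SK scheme for general channels is posterior matching (PM) \cite{pm}, which contains Horstein's scheme \cite{horstein}. A version with public random shifts was introduced in \cite{leg} and developed in \cite{rpm}. PM was extended to the two-user MAC-DMS in \cite{sps}, and Dai, Li, Liang, Ma and Shamai \cite[footnote 2]{dai} leave open whether that scheme is self-secure. The Gaussian argument is of no help here. On a discrete channel, PM keeps reading new digits of the message throughout the transmission.

This paper answers the question for PM with random shifts. The contributions are the following.

\textbf{1}) Under conditions (A1)--(A3) of Section \ref{pre}, the equivocation rate is exactly $\min\{I(X;Y),\Hb\}$ (Theorem \ref{main}). The alphabets and the number of transmitters are arbitrary, and the wiretapper need not be degraded. Up to the rate of the message, all of the wiretapper's uncertainty about the feedback becomes uncertainty about the message.

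The proof rests on a dichotomy (Lemma \ref{dich}). The wiretapper's limiting posterior on the message point is either absolutely continuous or singular. In the first case the leakage rate is zero. In the second, a wiretapper who is told the message point can recover the receiver's outputs, because every wrong guess of an output moves the encoder's state off the null set that carries the posterior. The leakage then follows from the chain rule.

\textbf{2}) For finite alphabets and degraded wiretappers, no code with the same capacity-achieving rates leaks at a lower rate (Corollary \ref{opt}). So if any SSCA scheme exists at those rates, PM is one. The optimal value is that of \cite{ac}. The new point is that it is reached without key extraction, binning, or knowledge of the wiretapper's channel. Below the threshold we also obtain bounded leakage for finite alphabets and, after a small modification, semantic security for general alphabets (Theorems \ref{finite} and \ref{sem}).

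\textbf{3}) For non-degraded wiretappers we give a general condition under which PM, with an outer wiretap code, exceeds the bound of \cite{ac} (Theorem \ref{beat}). This determines the secrecy capacity of a family of binary symmetric channels on which that bound is not tight.

Several ideas come from the study of self-similar measures, to which the wiretapper's posterior is closely related. They are the law of pure types \cite{jw}, transversality \cite{ps}, the use of random perturbations to obtain dimension formulas \cite{ly}, and projection entropy \cite{fh}. The expansion in Appendix \ref{appC} resembles the spine decomposition of a branching random walk \cite{lyons}. No theorem from these works is used.

Logarithms are natural, $h$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. Subscripts denote time, with $A_i^n=(A_i,\dots,A_n)$ and $A^n=A_1^n$. Superscripts in parentheses denote transmitters, with $X^{(<k)}=(X^{(1)},\dots,X^{(k-1)})$. The torus $\TT^K=[0,1)^K$ carries addition modulo $1$ and Lebesgue measure $\Leb$. A law that is not purely atomic has entropy $\infty$.

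Section \ref{model} defines the model and the scheme, and Section \ref{exact} computes the leakage. Sections \ref{ssca} and \ref{nondeg} draw the consequences, and Section \ref{concl} lists open problems.

\section{Model Formulation and Preliminary}\label{model}

\subsection{Model formulation: the wiretap MAC-DMS with feedback}

A memoryless channel $P_{YZ|X}$ has inputs $X=(X^{(1)},\dots,X^{(K)})$ and standard Borel alphabets. The messages $W=(W^{(1)},\dots,W^{(K)})$ are independent and, unless stated otherwise, uniform, with $W^{(k)}\in\{0,\dots,M_k-1\}$. At time $i$, transmitter $k$ knows $W^{(\le k)}$ and $Y^{i-1}$. The receiver observes $Y^n$ and the wiretapper observes $Z^n$. Public randomness is known to all parties, including the wiretapper. The case $K=1$ is the wiretap channel with feedback.

The \emph{leakage} is the mutual information between $W$ and everything the wiretapper knows. The \emph{equivocation} is the corresponding conditional entropy. A scheme is \emph{self-secure} if its leakage is $o(n)$. The wiretapper is \emph{degraded} if $X\to Y\to Z$ is a Markov chain.

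\subsection{Preliminary: posterior matching with random shifts}\label{pre}

Fix an input law $P_X$ and put
\[
I_k=I(X^{(k)};Y|X^{(<k)}),\qquad I=\sum_k I_k=I(X;Y).
\]
Identify the input alphabets with Borel subsets of $\mathbb R$. Write $X=x(\Theta)$, where $\Theta$ is uniform on $\TT^K$ and $X^{(k)}$ is the $\Theta^{(k)}$-quantile of $P_{X^{(k)}|X^{(<k)}}$. Then $I_k=I(\Theta^{(k)};Y,\Theta^{(<k)})$.

Let $p_y(\theta)=\prod_k p_y(\theta^{(k)}|\theta^{(<k)})$ be the density of $\Theta$ given $Y=y$. We take jointly measurable versions in which every factor is a probability density in $\theta^{(k)}$. The map $T_y$ with coordinates
\[
T_y(\theta)^{(k)}=\int_0^{\theta^{(k)}}p_y(t|\theta^{(<k)})\,dt
\]
carries $p_y(\theta)\,d\theta$ to $\Leb$.

\emph{Encoding:} The public randomness consists of independent uniform vectors $V_0,V_1,\dots$ and $\Xi_1,\Xi_2,\dots$ in $[0,1)^K$. Fix a measurable \emph{label} $\lambda:\mathcal Y\to[0,1]$, and let $\theta(w)=(w^{(k)}/M_k)_{k\le K}$. The scheme is
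\begin{equation}\label{scheme}
\begin{gathered}
\Theta_1=\theta(W)+V_0,\qquad X_i=x(\Theta_i),\\
\Theta_{i+1}=T_{Y_i}(\Theta_i)+\lambda(Y_i)\Xi_i+V_i \pmod 1 .
\end{gathered}
\end{equation}
Transmitter $k$ can compute the first $k$ coordinates, so the scheme respects the message sets. For $K=1$ and $\lambda\equiv0$, the recursion is that of \cite{rpm}. The triangular form follows the idea of \cite{sps}, where the informed encoder matches to the belief of the uninformed one. Nonzero labels are our addition, and serve only to enforce (A3) below.

We use three conditions.
\begin{itemize}
\item[(A1)] $I(X;Y,Z)<\infty$.
\item[(A2)] \emph{Aperiodicity.} For every $k$ and $t\in(0,1)$, with positive probability the function $p_Y(\cdot|\Theta^{(<k)})$ on $\TT$ is not a.e. invariant under the shift by $t$.
\item[(A3)] \emph{Separation.} Whenever $y\ne y'$ and $\lambda(y)=\lambda(y')$, we have
$p_y(\theta^{(k)}|\theta^{(<k)})\ne p_{y'}(\theta^{(k)}|\theta^{(<k)})$
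for all $k$ and a.e. $\theta$ with $p_y(\theta)p_{y'}(\theta)>0$.
\end{itemize}

Condition (A2) implies $I_k>0$. It holds if, for each $k$ and a set of values of $X^{(<k)}$ of positive probability, $X^{(k)}$ is not constant and its distinct values induce distinct laws of $Y$. Indeed, a nonconstant quantile function is not periodic.

Condition (A3) holds on \emph{every} channel if $\lambda$ is injective. For finite alphabets and $\lambda\equiv0$, it says that
\[
P(x^{(k)}|x^{(<k)},y)\ne P(x^{(k)}|x^{(<k)},y')\quad\text{whenever }P(x|y)P(x|y')>0 .
\]
For a fixed input law of full support on alphabets with at least two letters, this holds for almost every channel. For a single binary input, it holds when distinct outputs have distinct likelihood ratios.

Define
\[
\Omega_i=(\Theta_i,Y_i,Z_i,\Xi_i),\qquad B_i=(Y_i,\Xi_i,V_i),\qquad O_i=(Z_i,\Xi_i,V_i).
\]
The receiver knows $(V_0,B^n)$ and the wiretapper knows $(V_0,O^n)$. Each $O_i$ has law $Q=P_Z\times\Leb\times\Leb$.

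\begin{lemma}\label{iid}
(i) The $\Omega_i$ are i.i.d. and independent of $W$. The variables $B_i$ and $O_i$ are functions of $(\Omega_i,\Theta_{i+1})$.

(ii) The $B_i$ are i.i.d. with law $P_Y\times\Leb\times\Leb$. The information density between $\Theta_1$ and $B^n$ is $\sum_{i\le n}\log p_{Y_i}(\Theta_i)$. If the wiretapper is degraded, the $O_i$ are i.i.d.
\end{lemma}

\begin{IEEEproof}
The fresh shift $V_i$ makes $\Theta_{i+1}$ uniform and independent of $(W,\Omega^i)$, and \eqref{scheme} can be solved for $V_i$. This gives (i).

For (ii), suppose $\Theta_i$ is independent of $B^{i-1}$. Then so is $(\Theta_i,Y_i)$. Hence $T_{Y_i}(\Theta_i)$ is uniform and independent of $B^i$, and the same is true of $\Theta_{i+1}$. The density follows from $P(dy|\theta)=p_y(\theta)P_Y(dy)$. A degraded wiretapper obtains $Z^n$ by passing $Y^n$ through a memoryless channel.
\end{IEEEproof}

\emph{Decoding:} The next lemma is a version of the reliability results of \cite{leg,rpm,sps} under our assumptions.

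\begin{lemma}\label{rel}
Assume (A1) and (A2). For each $k$ there is an estimate of $\Theta_1^{(k)}$, computed from $(B^n,\Theta_1^{(<k)})$, whose error is at most $e^{-nR}$ with probability tending to one, for every $R<I_k$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

The receiver decodes $W^{(1)},W^{(2)},\dots$ in turn, each time subtracting $V_0^{(k)}$ and rounding to the nearest multiple of $1/M_k$. All rates $R_k<I_k$ are thus achieved, for every value of the message. By a diagonal argument there are message sizes with $n^{-1}\log M_k\to I_k$ and vanishing error probability. For any such sizes we say that the scheme runs \emph{at its limiting rates}. Since $X_i\sim P_X$, expected-cost constraints satisfied by $P_X$ are met.

\section{The Exact Leakage of Posterior Matching}\label{exact}

\subsection{The main result}

Put
\[
L_n=I(\Theta_1;O^n),\qquad \Hb=\lim_{n\to\infty}\frac1nH(Y^n|O^n),\qquad \gamma=I(O_1;Z_2).
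\]
The limit exists in $[0,\infty]$ by stationarity and subadditivity, and $\Hb\le H(Y|Z)$.

Let $\mathsf P$ be the law of $(\Theta_1,O^\infty)$ and let $\mathsf P^\times$ be the product of its two marginals. Given $W=w$, the wiretapper's view is $(\Theta_1-\theta(w),O^n)$. Its divergence from $\Leb\times P_{O^n}$ equals $L_n$ for every $w$. Therefore, for every message distribution,
\begin{equation}\label{dom}
I(W;V_0,O^n)\le L_n .
\end{equation}

\begin{theorem}\label{main}
Assume (A1)--(A3). Then
\begin{equation}\label{formula}
\lim_{n\to\infty}\frac{L_n}{n}=[I-\Hb]^+ ,
\end{equation}
and $\mathsf P\ll\mathsf P^\times$ if $I<\Hb$. At its limiting rates the scheme satisfies
\begin{equation}\label{equiv}
\lim_{n\to\infty}\frac1nH(W|V_0,O^n)=\min\{I,\Hb\},
\end{equation}
so it is self-secure if and only if $I\le\Hb$. Moreover,
\begin{equation}\label{sandwich}
H(Y|Z)-I(X;Z|Y)+\gamma\le\Hb\le H(Y|Z).
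\end{equation}
In particular, $\Hb=H(Y|Z)$ for a degraded wiretapper.
\end{theorem}

\subsection{The dichotomy}

If the true output is $y$ and one supposes it to be $y'$, the next state is displaced by
\[
\Delta_{y,y'}(\theta,\xi)=T_{y'}(\theta)-T_y(\theta)+(\lambda(y')-\lambda(y))\xi \pmod 1 .
\]

\begin{lemma}\label{trans}
Assume (A3) and let $y\ne y'$. Restrict $\Leb\times\Leb$ to $\{(\theta,\xi):p_y(\theta)p_{y'}(\theta)>0\}$. The image of this measure under $\Delta_{y,y'}$ is absolutely continuous. For finite alphabets its density is bounded.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

\begin{lemma}\label{dich}
Assume (A1), (A3) and $H(Y|Z)<\infty$. Then either $\mathsf P\ll\mathsf P^\times$, or $Y_1$ is almost surely a function of $(\Theta_1,O^\infty)$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal A(z)$ be the countable set of atoms of $P_{Y|Z=z}$, measurably enumerated. Almost surely $Y_1\in\mathcal A(Z_1)$ and $p_{Y_1}(\Theta_1)>0$.

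By the Lebesgue decomposition there is a Borel set $\mathcal N$ with $\mathsf P^\times(\mathcal N)=0$, such that the restriction of $\mathsf P$ to its complement is absolutely continuous. After discarding a null set of sequences $o$, we may assume that every section $\mathcal N_o=\{\theta:(\theta,o)\in\mathcal N\}$ is Lebesgue null. Let $\mathcal E_i$ be the event $(\Theta_i,O_i^\infty)\in\mathcal N$.

Say that $y\in\mathcal A(z_1)$ \emph{passes} at $(\theta,o)$ if
\[
p_y(\theta)>0\quad\text{and}\quad T_y(\theta)+\lambda(y)\xi_1+v_1\in\mathcal N_{o_2^\infty}.
\]
On $\mathcal E_2$, the true output $Y_1$ passes at $(\Theta_1,O^\infty)$ almost surely.

We first show that $\Pr(\mathcal E_1)\in\{0,1\}$. Fix $o$ and $y$. Since $T_y$ carries $p_y\,d\theta$ to $\Leb$, the set of $\theta$ at which $y$ passes is Lebesgue null. So the set of $(\theta,o)$ at which some $y$ passes is $\mathsf P^\times$-null, and it lies in $\mathcal N$ up to a $\mathsf P$-null set. Thus $\mathcal E_2\subseteq\mathcal E_1$ almost surely. These events have equal probability, so $\mathcal E_1$ is almost surely invariant under the shift of the i.i.d. sequence $(\Omega_i)$. Its probability is therefore $0$ or $1$. If it is $0$, then $\mathsf P\ll\mathsf P^\times$.

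Suppose it is $1$, so that $Y_1$ passes almost surely. A different $y\in\mathcal A(Z_1)$ passes only if
\[
p_y(\Theta_1)>0\quad\text{and}\quad \Delta_{Y_1,y}(\Theta_1,\Xi_1)\in\mathcal N_{O_2^\infty}-\Theta_2 .
\]
Condition on $(Y_1,Z_1)$ and on $\Omega_2^\infty$. The set on the right becomes a fixed null set. By Lemma \ref{iid}(i) and (A1), $\Theta_1$ still has a density, which vanishes a.e. outside $\{p_{Y_1}>0\}$, and $\Xi_1$ is still uniform and independent of it. Lemma \ref{trans} shows that $y$ passes with probability zero. Hence $Y_1$ is almost surely the only element of $\mathcal A(Z_1)$ that passes.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: given the receiver's view, the wiretapper adds little.} Put $J_n=I(\Theta_1;Z^n|B^n)$, so that $I(\Theta_1;Y^n,O^n)=nI+J_n$. We claim that $J_n=o(n)$. We have
\[
J_n\le\sum_{i=1}^nI(\Theta_1,B^{i-1},Z^{i-1};Z_i|B_i^n)
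\overset{(a)}=\sum_{i=1}^nI(\Theta_i;Z_i|B_i^n)
=\sum_{m=1}^nI(\Theta_1;Z_1|B^m).
\]
Here (a) holds because $\Theta_i$ is a function of $(\Theta_1,B^{i-1})$, and $Z_i$ depends on all the variables listed only through $(\Theta_i,Y_i)$. For the same reason,
\[
I(\Theta_1;Z_1|B^m)=I(X;Z|Y)-I(B^m;Z_1|Y_1).
\]
By Lemma \ref{rel} and induction on $k$, $\Theta_1$ is a function of $B^\infty$. So the right side tends to zero, which proves the claim.

\emph{Step 2: absolute continuity implies $L_n=o(n)$.} Let $\log F_n$ be the information density between $\Theta_1$ and $O^n$, and $\log F_n'$ that between $\Theta_1$ and $(Y^n,O^n)$. If $\mathsf P\ll\mathsf P^\times$, martingale convergence gives $F_n\to F=d\mathsf P/d\mathsf P^\times$, which is $\mathsf P$-a.s. finite and positive. Hence $n^{-1}\log F_n\to0$ almost surely.

It remains to check uniform integrability. By Lemma \ref{iid}(ii),
\[
\log F_n'=\sum_{i\le n}\log p_{Y_i}(\Theta_i)+j_n,
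\]
where $j_n$ is a conditional information density with mean $J_n$. Thus $E|j_n|\le J_n+2$, and $n^{-1}\log F_n'\to I$ in $L^1$. Also $E[F_n/F_n']\le1$, so $E[\log F_n-\log F_n']^+\le1$. It follows that $n^{-1}[\log F_n]^+$ is uniformly integrable, and $L_n/n\to0$.

\emph{Step 3: the case $H(Y|Z)<\infty$.} Expanding $I(\Theta_1;Y^n,O^n)$ in the other order gives
\begin{equation}\label{chain}
L_n=nI+J_n-H(Y^n|O^n)+H(Y^n|\Theta_1,O^n).
\end{equation}
So $\liminf L_n/n\ge I-\Hb$. We now apply Lemma \ref{dich}.

If $\mathsf P\ll\mathsf P^\times$, then $L_n/n\to0$ by Step 2. Hence $I\le\Hb$, and \eqref{formula} holds.

Otherwise $H(Y_1|\Theta_1,O^m)\downarrow0$, these entropies being at most $H(Y|Z)$. Then
\[
H(Y^n|\Theta_1,O^n)\le\sum_{i=1}^nH(Y_i|\Theta_i,O_i^n)=o(n),
\]
and \eqref{chain} gives $L_n/n\to I-\Hb$. This limit is nonnegative, so \eqref{formula} holds again, and this case cannot occur when $I<\Hb$.

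For \eqref{sandwich}, note that the law of $(\Theta_1,Y^n,O^n)$ has density $\prod_ip(\Theta_i|Y_i,Z_i)$ with respect to $\Leb\times(P_{YZ}\times\Leb\times\Leb)^n$. Put $D_n=D(P_{O^n}\|Q^n)$. The chain rule for divergence, in the order $O^n,Y^n,\Theta_1$, gives
\[
nI(X;Y,Z)=D_n+\big[nH(Y|Z)-H(Y^n|O^n)\big]+\big[nI+J_n\big].
\]
Therefore
\begin{equation}\label{Hbar}
\Hb=H(Y|Z)-I(X;Z|Y)+\lim_{n\to\infty}D_n/n .
\end{equation}
Since $D_n=\sum_iI(O_i;O^{i-1})\ge(n-1)\gamma$, we obtain \eqref{sandwich}.

\emph{Step 4: the case $H(Y|Z)=\infty$.} By (A1), $H(Y|X,Z)=\infty$. As $H(Y^n|O^n)\ge H(Y_n|\Theta_n,Z_n)$, we have $\Hb=\infty$. By Step 2, it suffices to show that $\mathsf P\ll\mathsf P^\times$.

We strengthen the wiretapper. At each use, draw $m-1$ independent samples from $P_{Y|Z}(\cdot|Z)$, and let $\widehat P$ be the empirical measure of these samples together with $Y$. Give the wiretapper $Z'=(Z,\widehat P)$. Since $X\to(Y,Z)\to Z'$, we have $I(X;Z'|Y)=I(X;Z|Y)$, and (A1)--(A3) still hold.

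Given $Z$, the $m$ points are i.i.d. Hence $Y$ has conditional law $\widehat P$ given $Z'$, and $H(Y|Z')=E\,H(\widehat P)\le\log m$. For every finite quantizer $\pi$, the law of large numbers gives
\[
\liminf_{m\to\infty}H(Y|Z')\ge H(\pi(Y)|Z).
\]
So $H(Y|Z')\to\infty$, and we can choose $m$ with $H(Y|Z')>I+I(X;Z|Y)$. Step 3 now gives absolute continuity for $Z'$. It is inherited by $Z$, which is a function of $Z'$.

\emph{Step 5: the messages.} At the limiting rates, $H(W)=nI+o(n)$. By \eqref{dom} and \eqref{formula}, the equivocation is at least $n\min\{I,\Hb\}-o(n)$. It is at most $H(W)$, and by Fano's inequality it is at most $H(Y^n|O^n)+o(n)$. This proves \eqref{equiv}.\hfill$\blacksquare$

\section{Posterior Matching as an SSCA Feedback Scheme}\label{ssca}

\subsection{The size of the leakage}

\begin{theorem}\label{finite}
Assume (A2), (A3) and finite alphabets.

(i) If $I<\Hb$, then $L_\infty=\sup_nL_n<\infty$.

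(ii) Let the wiretapper be degraded. Let $(S_j)$ be a random walk from $0$ with steps distributed as
\[
\log\frac{P(Y|X)P(Y|Z)}{P(Y)},
\]
whose mean is $I-H(Y|Z)$. Then $L_n=E\max_{0\le j\le n}S_j+O(\log n)$. If $I=H(Y|Z)$ and the steps have variance $\sigma^2>0$, then $L_n\sim\sigma\sqrt{2n/\pi}$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

\subsection{Semantic security}

A bounded leakage need not vanish, and either of two small changes removes it.

In the \emph{warm-up} version, the scheme starts from the public point $\Theta_1=V_0$ and runs for $m$ uses with no message. It then adds $\theta(W)$ to $\Theta_{m+1}$ and runs for $n$ more uses. The receiver can compute $\Theta_{m+1}-\theta(W)$, which takes the place of $V_0$ in decoding.

In the \emph{padded} version, $\theta(W)$ is replaced by $2^{-m}(U+\theta(W))$, where $U$ is uniform on $\{0,\dots,2^m-1\}^K$, independent of $W$ and not public. The receiver decodes $U$ along with $W$. For $K=1$, $U$ is a local random pad. In general, $U^{(k)}$ consists of $m$ uniform leading bits of the $k$th message that are left unprotected.

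Neither change costs any rate if $m=o(n)$.

\begin{theorem}\label{sem}
Assume (A1)--(A3) and $I<\Hb$. Use the padded version or, if the wiretapper is degraded, the warm-up version. There is a sequence $\epsilon_m\to0$ with the following property. For all $n$ and all message sizes, the laws of the wiretapper's view under any two messages are within $\epsilon_m$ in total variation. For finite alphabets, the leakage is also at most $\epsilon_m$ under every message distribution.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{main}, $F=d\mathsf P/d\mathsf P^\times$ exists. Norms below are those of $L^1(\mathsf P^\times)$.

\emph{Warm-up.} Under message $w$, replacing $V_m$ by $V_m+\theta(w)$ turns the view into the pair $(\Theta_1,O^{m+n})$ of the basic scheme. By Lemma \ref{iid}(ii), $\mathsf P^\times=\Leb\times Q^\infty$. This measure and the function $F_{m-1}$ are both invariant under translations of $V_m$. So, for every $w$, the $L^1$ distance from the law of the view to $F_{m-1}\,d\mathsf P^\times$ is
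\[
\|F_{m+n}-F_{m-1}\|\le\|F-F_{m-1}\|\to0 .
\]
The divergence from the same law is $L_{m+n}-L_{m-1}$. For finite alphabets this is at most $L_\infty-L_{m-1}\to0$.

\emph{Padding.} Under message $w$, the density of $(V_0,O^\infty)$ with respect to $\mathsf P^\times$ is a translate in $\theta$ of
\[
\overline F_m(\theta,o)=2^{-mK}\sum_uF(\theta+2^{-m}u,o).
\]
For almost every $o$, these averages converge in $L^1(\TT^K)$ to $\int F(\theta,o)\,d\theta=1$. Hence $\|\overline F_m-1\|\to0$. For finite alphabets, $F\log F$ is integrable by Theorem \ref{finite}(i). Each $\overline F_m$ is a conditional expectation of $F$, so Jensen's inequality makes $\overline F_m\log\overline F_m$ uniformly integrable. The divergence from $\mathsf P^\times$ therefore tends to zero too.
\end{IEEEproof}

\emph{The Gaussian case.} Take $Y=X^{(1)}+X^{(2)}+\eta_1$ and $Z=Y+\eta_2$, with independent nondegenerate Gaussian noises and jointly Gaussian inputs of correlation $\rho\in[0,1)$. The conditional laws of $X^{(1)}$ given $y$, and of $X^{(2)}$ given $(x^{(1)},y)$, have fixed variances and means strictly increasing in $y$. So (A1)--(A3) hold with $\lambda\equiv0$, and $H(Y|Z)=\infty$. The pairs $(I_1,I_2)$ trace the boundary of the region in \cite[Theorem 1]{dai}, which is proved there under weak secrecy. Theorem \ref{sem} achieves that region with semantic security in total variation, using public shifts and no private randomness.

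\subsection{Optimality against all degraded wiretappers}

Put $\Phi_k(P)=I(X^{(\ge k)};Y|X^{(<k)})$ for an input law $P$.

\begin{corollary}\label{opt}
Let the alphabets be finite.

(i) Suppose $P_X$ maximizes $\sum_k\mu_k\Phi_k$, where $\mu_1>0$ and all $\mu_k\ge0$, and (A2), (A3) hold. Consider any sequence of feedback codes, possibly randomized, with rates tending to $(I_1,\dots,I_K)$ and vanishing error probability. Against any degraded wiretapper, its leakage is at least $n[I-H(Y|Z)]^+-o(n)$. The scheme \eqref{scheme} attains this bound for all degraded wiretappers simultaneously.

(ii) For $K=1$ and a degraded wiretapper, the warm-up version with an injective label and a memoryless random prefix achieves every rate below the secrecy capacity $\max_{P_X}\min\{I(X;Y),H(Y|Z)\}$, with semantic security.
\end{corollary}

For $K=1$, part (i) covers every discrete memoryless channel of positive capacity: merge inputs with equal output laws, take a capacity-achieving $P_X$, and use an injective label if (A3) requires it.

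\begin{IEEEproof}
(i) Achievability is Theorem \ref{main}. For the converse, let $\overline P_n$ be the input law of the code averaged over time. Condition on $W^{(<k)}$, the public randomness, and the private randomness of the first $k-1$ transmitters. Fano's inequality gives
\[
n\sum_{j\ge k}I_j-o(n)\le\sum_{i=1}^n\big[H(Y_i|X_i^{(<k)})-H(Y_i|X_i)\big]\le n\Phi_k(\overline P_n),
\]
where the last step uses the concavity of $\Phi_k$. So every limit point of $\overline P_n$ also maximizes $\sum_k\mu_k\Phi_k$.

As $\mu_1>0$ and $H(Y)$ is strictly concave in the output law, all maximizers have the same output law $P_Y$. The equivocation is at most $\sum_iH(Y_i|Z_i)+o(n)$. For a degraded wiretapper, $H(Y|Z)$ is a continuous concave function of the output law. So the equivocation is at most $nH(Y|Z)+o(n)$.

(ii) Fix $P_X$ and $0<R<\min\{I,H(Y|Z)\}$, and merge inputs with equal output laws. Let $U\sim P_X$. Send $X=U$ with probability $1-t$, and an independent sample of $P_X$ otherwise. The law of $(Y,Z)$ does not depend on $t$, while $I(U;Y)$ moves continuously from $I$ to $0$. Choose $t<1$ with $R<I(U;Y)<H(Y|Z)$. Distinct values of $U$ still induce distinct output laws, so Theorem \ref{sem} applies to the channel from $U$.
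\end{IEEEproof}

\subsection{The shifts and the separation condition cannot be dropped}

Write BSC$(p)$ for the binary symmetric channel with crossover probability $p$. Horstein's scheme is the recursion $\Theta_{i+1}=T_{Y_i}(\Theta_i)$ on BSC$(p)$, with uniform input and a uniform message point $\Theta_1$.

\begin{proposition}\label{hor}
Let $0<p<1/2$ and $C=\log2-h(p)$. Let $Z$ be obtained from $Y$ through BSC$(r)$. Horstein's scheme satisfies
\[
\liminf_{n\to\infty}\frac1nI(\Theta_1;Z^n)\ge C-h(r)+\frac{\log2}{2}\,p(1-p)r(1-r).
\]
The right side is positive when $h(r)$ is slightly larger than $C$. For such $r$, the scheme \eqref{scheme} with $\lambda\equiv0$ has bounded leakage.
\end{proposition}

\begin{IEEEproof}
The $Y_i$ are still i.i.d. and $I(\Theta_1;Y^n)=nC$. As in \eqref{chain},
\[
I(\Theta_1;Z^n)=nC-nh(r)+H(Y^n|\Theta_1,Z^n).
\]
For even $n$, condition further on $\Theta_3,\Theta_5,\dots,\Theta_{n+1}$. By the Markov property, the last term is at least $(n/2)H(Y^2|\Theta_1,\Theta_3,Z^2)$.

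On $[0,1/2)$ we have $T_0(\theta)=2(1-p)\theta$ and $T_1(\theta)=2p\theta$. So for $\Theta_1<1/4$, the output words $01$ and $10$ are equally likely and lead to the same $\Theta_3$. If $Z_1=Z_2$, they remain equally likely given $Z^2$. The event $\{\Theta_1<1/4,\ Y_1\ne Y_2,\ Z_1=Z_2\}$ has probability $p(1-p)r(1-r)$, and on it the conditional entropy is $\log2$. The last assertion is Theorem \ref{finite}(i).
\end{IEEEproof}

A similar collision occurs with shifts when (A3) fails. Take a noisy ternary symmetric channel with uniform input and $\lambda\equiv0$. When the first letter is sent, the two wrong outputs give the same next state. If the wiretapper cannot distinguish them perfectly, the last term of \eqref{chain} grows linearly, and \eqref{formula} fails when $\Hb\le I$.

\section{Secrecy Rates for Non-Degraded Wiretappers}\label{nondeg}

Let $K=1$ and let the alphabets be finite. Write $C$ for the capacity and $C_s^f$ for the weak secrecy capacity with feedback. The Ahlswede--Cai lower bound \cite{ac}, also stated in \cite[Theorem 5]{bps}, is
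\[
R_{AC}=\max_{U\to X\to(Y,Z)}\min\big\{I(U;Y),\ [I(U;Y)-I(U;Z)]^++H(Y|U,Z)\big\}.
\]
The maximum is attained by a finite $U$, by the usual support lemma. A different improvement of this bound is proposed in \cite{dai17}. We compare only with $R_{AC}$.

\begin{theorem}\label{beat}
(i) If a finite $U\to X\to(Y,Z)$, taken as the channel input, satisfies (A2) and (A3), then
\begin{equation}\label{newrate}
C_s^f\ge\min\{I(U;Y),\ I(U;Y)-I(U;Z)+H(Y|U,Z)+\gamma\}.
\end{equation}

(ii) Suppose $R_{AC}<C$, and some finite maximizer has $I(U;Y)\ge I(U;Z)>0$ and $I(U;Z|Y)>0$. Then $C_s^f>R_{AC}$.

(iii) Let $Y$ and $Z$ be obtained from $X$ through independent BSC$(p)$ and BSC$(q)$, with $0<p\le q<1/2$. If $h(p)+h(q)<\log2$, then $C_s^f>R_{AC}$. If $p\le1/4$ and
\[
h(p)+h(q)+\tfrac83\,p^3(1-2q)^4\ge\log2,
\]
then $C_s^f=C$. If $h(p)+h(q)\ge\log2$, then $R_{AC}=C$.
\end{theorem}

The first two conditions in (iii) hold together on a narrow region, which includes $p=q$ slightly below $0.11$.

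\begin{IEEEproof}
(i) By \eqref{equiv} and Fano's inequality, some value of the public randomness gives
\[
I(W;Y^n)-I(W;Z^n)\ge n\min\{I(U;Y),\Hb\}-o(n).
\]
Fix that value, and regard a block as one use of a finite wiretap channel with input $W$. The difference on the left is an achievable secrecy rate per block \cite{ck}. Now use \eqref{sandwich} and
\[
H(Y|Z)-I(U;Z|Y)=I(U;Y)-I(U;Z)+H(Y|U,Z).
\]

(ii) Use an injective label. We will arrange the letters of $U$ on $[0,1)$ so that $\gamma>0$. Choose $y_0,z_0,y_1,z_1$ such that each of $P(z_0|u,y_0)$, $P(z_1|u)$ and $P(y_1|u)$ is nonconstant in $u$ on the relevant support. Define
\begin{gather*}
c_y=E\big[1\{Y=y,Z=z_0\}e^{2\pi\mathrm iT_y(\Theta)}\big],\\
c'=E\big[1\{Z=z_1\}e^{-2\pi\mathrm i\Theta}\big],\qquad
c''=E\big[1\{Y=y_1\}e^{-2\pi\mathrm i\Theta}\big].
\end{gather*}
A nonconstant monotone function $\varphi$ on $[0,1)$ has $\int\varphi(t)\sin(2\pi t)\,dt\ne0$. So each of $c_{y_0},c',c''$ is nonzero for some ordering of the letters.

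List the alphabet $|\mathcal U|$ times in succession, and split the mass of each letter among its copies. This changes none of the information quantities in $R_{AC}$, and every ordering arises from some split. The three coefficients are real-analytic functions on the convex set of splits, and none vanishes identically. Hence some split makes all three nonzero. Condition (A2) then holds because $c''\ne0$.

By \eqref{scheme},
\begin{align*}
\chi(\xi)&:=\int_0^1\Pr(Z_1=z_0,Z_2=z_1|\Xi_1=\xi,V_1=v)\,e^{-2\pi\mathrm iv}\,dv\\
&=c'\sum_yc_ye^{2\pi\mathrm i\lambda(y)\xi}.
\end{align*}
The frequencies are distinct, so $\chi$ is not identically zero. The inequalities of Pinsker and Bessel give $\gamma\ge2\int_0^1|\chi|^2>0$.

Finally, with probability $\epsilon$ replace $U$ by a capacity-achieving input, placed on new letters at the end of $[0,1)$. The first term of \eqref{newrate} becomes at least $(1-\epsilon)R_{AC}+\epsilon C>R_{AC}$. The information quantities and the coefficients are continuous in $\epsilon$. So for small $\epsilon$, (A2) still holds and the second term also exceeds $R_{AC}$.

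(iii) The equality $I(U;Y)=C$ forces $X$ to be uniform and determined by $U$. The second term in $R_{AC}$ is then $h(q)$. Thus $R_{AC}=C$ exactly when $h(p)+h(q)\ge\log2$.

Since $R_{AC}>0$, the function $\Pr(X=1|U=u)$ is nonconstant for a maximizer. So is $\Pr(X=1|U=u,Y=y)$, because $p>0$. Hence $I(U;Z)>0$ and $I(U;Z|Y)>0$. Also $I(U;Y)\ge I(U;Z)$, because $p\le q$. Part (ii) gives the first assertion.

For the second, take $U=X$ uniform and $\lambda\equiv0$. Given $T_{Y_1}(\Theta_1)=t$, the mean of $(-1)^{X_1}$ is $1$ on $[0,p)$, $-1$ on $[1-p,1)$, and $0$ elsewhere. Let $\|\cdot\|$ denote distance to the nearest integer. Integration over $t$ gives
\begin{align*}
b(v)&:=E[(-1)^{Z_1+Z_2}|V_1=v]\\
&=2(1-2q)^2\big([p-\|v\|]^+-[p-\|v-\tfrac12\|]^+\big).
\end{align*}
Given $V_1$, each of $Z_1$ and $Z_2$ is uniform. So for $p\le1/4$,
\[
\gamma\ge\tfrac12\int_0^1b(v)^2\,dv=\tfrac83\,p^3(1-2q)^4 .
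\]
The second term of \eqref{newrate} is $h(q)+\gamma$, which is then at least $C$.
\end{IEEEproof}

\section{Conclusion}\label{concl}

Under (A1)--(A3), randomly shifted posterior matching is self-secure exactly when its rate does not exceed the wiretapper's uncertainty rate about the feedback. The Gaussian wiretap channels of \cite{gbp,dai} have infinite uncertainty, so they always meet this threshold. Three questions remain open.
\begin{itemize}
\item The exact leakage without shifts is not determined here. Proposition \ref{hor} shows that it is affected by collisions among compositions of the maps $T_y$.
\item For non-degraded wiretappers, $\Hb$ is an entropy rate for which we give only bounds. We do not claim that posterior matching is optimal in that case.
\item It would be useful to have a similar formula for channels with memory, or with states known noncausally at the transmitters.
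\end{itemize}

\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Lemma \ref{rel}}\label{appA}

Coordinate $k$ of \eqref{scheme} is a single-transmitter scheme with output $(Y_i,\Theta_i^{(<k)})$ and fresh uniform shifts $V_i^{(k)}+\lambda(Y_i)\Xi_i^{(k)}$. Both are computable from $(B^n,\Theta_1^{(<k)})$. So we may take $K=1$ and $\lambda\equiv0$. As in \cite{rpm}, we follow the length of an arc.

Let $\delta=e^{-nR}$ with $0<R<I$, and let $\zeta$ be an independent uniform variable on $[0,1]$. Let $A_1$ be the arc of length $\ell_1=\delta$ with left endpoint $\Theta_1-\zeta\delta$. Let $A_{i+1}=T_{Y_i}(A_i)+V_i$. Its length is $\ell_{i+1}=\int_{A_i}p_{Y_i}$.

By induction, given $(A_1,B^{i-1})$, the state $\Theta_i$ is uniform on $A_i$, and $Y_i$ has density $\ell_{i+1}/\ell_i$ with respect to $P_Y$. Multiplying these densities shows that $\ell_{m+1}=\int_{A_1}f_m$, where $f_m$ is the density of $\Theta_1$ given $B^m$. They also show that $1/\ell_i-1$ is a nonnegative supermartingale.

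Fix $\epsilon<1/3$ and let $\tau=\min\{i:\ell_i\ge1-\epsilon\}$. By the maximal inequality, given the history up to a finite $\tau$,
\begin{equation}\label{stay}
\Pr(\ell_i\le\tfrac12\text{ for some }i\ge\tau)\le\frac{\epsilon}{1-\epsilon}<\frac12 .
\end{equation}

\emph{An upper bound on $E\tau$.} The left endpoint of $A_i$ is uniform and independent of $\ell_1,\dots,\ell_i$. Hence $(\ell_i)$ is a Markov chain, and $\log\ell_i$ has drift
\[
d(\ell)=I(\Theta-\zeta\ell;Y)\ge0 .
\]
The function $d$ is lower semicontinuous, and $d(0)=I$. If $d(\ell)=0$ for some $\ell\in(0,1)$, then $\int_a^{a+\ell}p_y=\ell$ for almost all $(a,y)$. Differentiating in $a$ contradicts (A2). So for each small $\eta>0$ there are $\delta_0,c>0$ with $d\ge I-\eta$ on $(0,\delta_0)$ and $d\ge c$ on $[\delta_0,1-\epsilon]$.

Since $\log\ell_i\le0$, a chain started at $\ell$ has $E\sum_id(\ell_i)\le\log(1/\ell)$. Apply this at the start, and again at the first visit to $[\delta_0,1]$. We get
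\[
E\tau\le1+\frac{nR}{I-\eta}+\frac{\log(1/\delta_0)}{c}.
\]
Thus $\limsup E\tau/n\le R/I$.

\emph{A lower bound on $\tau$.} Given $(A_1,B^m)$, the point $\Theta_1$ has density $f_m/\ell_{m+1}$ on $A_1$. Therefore
\[
\Pr(\ell_{m+1}>\tfrac12)\le\Pr(f_m(\Theta_1)>t)+2t\delta .
\]
Take $m=\lfloor(1-\eta)nR/I\rfloor$ and $t=e^{(1-\eta/2)nR}$. The right side tends to zero by Lemma \ref{iid}(ii) and the law of large numbers. By \eqref{stay}, $\Pr(\tau\le m+1)\to0$.

The two bounds imply that $\tau/n\to R/I<1$ in probability. Using \eqref{stay} and letting $\epsilon\to0$, we get $\Pr(\ell_{n+1}>1/2)\to1$. If $\ell_{n+1}>1/2$ and $A_1$ does not contain $0$, then the median of $f_n$ lies in $A_1$. This median is the required estimate.\hfill$\blacksquare$

\section{Proof of Lemma \ref{trans}}\label{appB}

If $\lambda(y)\ne\lambda(y')$, the term $(\lambda(y')-\lambda(y))\xi$ has a bounded density modulo $1$, and both claims follow.

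Otherwise consider $G=T_{y'}-T_y$ as a map into $\mathbb R^K$. Its $k$th coordinate depends only on $\theta^{(\le k)}$ and is absolutely continuous in $\theta^{(k)}$. By (A3), the $K$ diagonal derivatives are nonzero a.e. on the set in question. It suffices to show, for every Borel null set $\mathcal N$, that almost no $\theta$ with nonzero diagonal derivatives has $G(\theta)\in\mathcal N$.

For $K=1$, the area formula gives
\[
\int_{G^{-1}(\mathcal N)}|G'|=\int_{\mathcal N}\#G^{-1}(t)\,dt=0 .
\]
For $K>1$, let $\mathcal N'\subset\mathbb R^{K-1}$ be the null set over which the section of $\mathcal N$ is not null. By induction, the $\theta^{(<K)}$ that have nonzero diagonal derivatives and are mapped into $\mathcal N'$ form a null set. For the remaining $\theta^{(<K)}$, apply the one-dimensional case to the last coordinate and use Fubini's theorem.

For finite alphabets, the set in question is a finite union of boxes $\{x(\theta)=x\}$. On each box, $G$ is affine with a nonsingular diagonal matrix, so the density is bounded.\hfill$\blacksquare$

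\section{Proof of Theorem \ref{finite}}\label{appC}

Put $a(\theta,y,z)=P(y,z|x(\theta))/P(z)$, which is bounded. Fix $n$. Let $g_i(\theta)$ be the density of $O_i^n$ given $\Theta_i=\theta$, with respect to $Q^{n-i+1}$, evaluated at the observed sequence. Then $g_{n+1}=1$ and
\[
g_i(\theta)=\sum_ya(\theta,y,Z_i)\,g_{i+1}\big(T_y(\theta)+\lambda(y)\Xi_i+V_i\big).
\]
Let $\Gamma_i=\int g_i$, so that $F_n=g_1(\Theta_1)/\Gamma_1$. Define
\begin{gather*}
S_j=\sum_{i\le j}\log a(\Theta_i,Y_i,Z_i),\\
\Lambda_i=\sum_{y\ne Y_i}a(\Theta_i,y,Z_i)\,g_{i+1}\big(\Theta_{i+1}+\Delta_{Y_i,y}(\Theta_i,\Xi_i)\big).
\end{gather*}
Separating the true output from the others at each time gives
\begin{equation}\label{spine}
F_n=\frac{e^{S_n}}{\Gamma_1}+\sum_{j=0}^{n-1}\frac{e^{S_j}\Lambda_{j+1}}{\Gamma_1}.
\end{equation}
The pair $(g_{i+1},\Theta_{i+1})$ is a function of $\Omega_{i+1}^\infty$, and so is independent of $\Omega_i$. By Lemma \ref{trans}, there is a constant $\kappa$, independent of $i$ and $n$, such that
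\begin{equation}\label{kappa}
E[\Lambda_i\,|\,\Omega_{i+1}^\infty]\le\kappa\,\Gamma_{i+1}.
\end{equation}

(i) Let $r$ be the density of $O^m$ with respect to $Q^m$. It does not depend on $V_m$, so $\Psi=e^{S_m}/r(O^m)$ is a function of $\Omega^m$. We have
\[
E\log\Psi=m\big[I(X;Y,Z)-H(Y|Z)\big]-D_m .
\]
By \eqref{Hbar}, $m^{-1}E\log\Psi\to I-\Hb<0$. Fix $m$ with $E\log\Psi<0$. Since $a$ is bounded and $E[1/r(O^m)]\le1$, we have $E\Psi<\infty$. Hence $\beta=E\Psi^{3s}<1$ for some $s\in(0,1/3]$.

Let $r_j$ be the product of the values of $r$ on the $\lfloor j/m\rfloor$ complete blocks of $O^j$. Write the $j$th summand of \eqref{spine} as
\[
\frac{e^{S_j}}{r_j}\cdot\frac{r_j\Gamma_{j+2}}{\Gamma_1}\cdot\frac{\Lambda_{j+1}}{\Gamma_{j+2}} .
\]
The first factor is at most a constant times a product of $\lfloor j/m\rfloor$ independent copies of $\Psi$. The second has mean at most $1$, because $\Gamma_1/\Gamma_{j+2}$ is the conditional density of $O^{j+1}$ given $O_{j+2}^n$, and $r_j$ is a probability density with respect to $Q^{j+1}$. The third has mean at most $\kappa$, by \eqref{kappa}.

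By the inequalities of H\"older and Jensen, the $s$th moment of this summand is at most a constant times $\beta^{\lfloor j/m\rfloor/3}$. The first term of \eqref{spine} is treated in the same way, without the third factor. Since $t\mapsto t^s$ is subadditive, $\sup_nEF_n^s<\infty$. Finally, $L_n\le s^{-1}\log EF_n^s$.

(ii) For a degraded wiretapper, $\Gamma_i=1$ by Lemma \ref{iid}(ii), and $(S_j)$ is the random walk in the statement. From \eqref{spine} and \eqref{kappa},
\[
L_n\le E\max_{j\le n}S_j+E\log\Big(1+\sum_{i\le n}\Lambda_i\Big)\le E\max_{j\le n}S_j+\log(1+\kappa n).
\]
Conversely, \eqref{spine} with horizon $j$ gives $F_j\ge e^{S_j}$, and $E[F_j/F_n]\le1$ for $j\le n$. Hence
\[
E\max_{j\le n}S_j-L_n\le E\log\sum_{j=0}^n\frac{F_j}{F_n}\le\log(n+1).
\]
For steps of mean zero, Donsker's theorem and Doob's $L^2$ inequality give $E\max_{j\le n}S_j\sim\sigma\sqrt{2n/\pi}$.\hfill$\blacksquare$

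\end{document}
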